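\documentclass[11pt,envcountsame,envcountsect]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\A}{\mathcal{A}}
\newcommand{\Spec}{\mathcal{S}}
\newcommand{\obs}{\mathcal{O}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\prob}{\mathbf{P}}
\newcommand{\Tr}{\mathit{Tr}}
\newcommand{\Disc}{\mathit{Disc}}
\newcommand{\Cert}{\mathit{Cert}}
\newcommand{\Val}{\mathit{Val}}
\newcommand{\Supp}{\mathit{Supp}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\lst}{\operatorname{lst}}
\newcommand{\eps}{\varepsilon}

\title{The Loss of Probabilistic Opacity\\ between Interval Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The disclosure of a secret is the probability that a partial observer becomes certain of it. For an Interval-valued Discrete Time Markov Chain (IDTMC), one takes the supremum over implementations. B\'erard, Kouchnarenko, Mullins and Sassolas showed that this value cannot grow when a specification is replaced by one that it simulates. We bound its growth under an arbitrary replacement by a one-sided total variation distance, constrained by trace inclusion. The bound is exact when traces may be post-processed by a finite probabilistic transducer. In that setting, its vanishing is thus necessary and sufficient for monotonicity. Without post-processing, we give an exact formula for IDTMCs with no modal (removable) edges. We also settle the complexity of disclosure, for intervals with rational, possibly open, ends and secrets given by deterministic parity automata. The threshold problem is EXPTIME-complete without modal edges and $\Pi^0_2$-complete in general. Both lower bounds hold even if the disclosure is promised to be $0$ or $1$.
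\end{abstract}

\section{Introduction}

\paragraph{Context and motivation.}
A specification is rewritten many times during a design, and each rewriting may invalidate an earlier security analysis~\cite{alur}. We study this problem for \emph{opacity}~\cite{bryans}, which requires that an observer who sees only some labels never be sure that the current trace belongs to a secret set. In a probabilistic system, the probability that the observer does become sure is called the \emph{disclosure}~\cite{BMS,BCS}.

B\'erard, Kouchnarenko, Mullins and Sassolas~\cite{BKMS} considered the worst disclosure among the implementations of an IDTMC, a Markov chain whose probabilities are only constrained to lie in intervals. Their main theorem states that if $\Spec_2$ simulates $\Spec_1$, then schedulers disclose no more in $\Spec_1$ than in $\Spec_2$. They also compute the disclosure in 2EXPTIME when no edge is \emph{modal}, that is, removable by a scheduler, and they leave the general case open. They later extended the approach to linear constraints~\cite{LCMC}.

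Monotonicity says nothing about a change that is not a refinement, however small. Let $\Spec_I$ start in a state labeled $a$ and move to an absorbing state labeled $b$ with a probability in $I$, and otherwise to an absorbing state labeled $c$. Consider three enlargements of $I$.
\begin{itemize}
\item Going from $(\frac14,\frac34)$ to $[\frac14,\frac34]$ never increases the disclosure.
\item Going from $[\frac14,\frac34]$ to $[\frac15,\frac34]$ increases it by at most $\frac1{20}$.
\item Going from $(0,\frac34]$ to $[0,\frac34]$ takes it from $0$ to $1$, if only $a$ is visible and the secret is the occurrence of $c$.
\end{itemize}
The last effect was pointed out in~\cite{BKMS}. We look for one quantity that accounts for all three.

\paragraph{Contribution.}
We define a one-sided distance $d(\Spec_1,\Spec_2)$. It measures how well, in total variation, each implementation of $\Spec_1$ can be imitated by an implementation of $\Spec_2$ that has no additional trace. Our main result (Theorem~\ref{thm:main}) gives, for any two consistent IDTMCs, any observation $\obs$ and any secret $\varphi$,
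\[
\Disc(\Spec_1,\obs,\varphi)\le \Disc(\Spec_2,\obs,\varphi)+d(\Spec_1,\Spec_2).
\]
Refinement implies $d=0$, so this contains the main theorem of~\cite{BKMS}. Moreover, $d$ is determined by finite horizons, and it is \emph{exactly} the worst increase of disclosure when traces may be post-processed by a finite probabilistic transducer. Without such transducers the bound need not be tight. For that setting we give an exact formula when both IDTMCs are non-modal (Theorem~\ref{thm:plain}).

For closed intervals, $d=0$ is the trace refinement studied for Markov decision processes (MDPs) by Fijalkow, Kiefer and Shirmohammadi~\cite{FKS}. With open intervals it is strictly coarser. Their undecidability proof carries over, and shows that no decidable relation characterizes monotonicity.

We also determine the cost of evaluating disclosure. Without modal edges, we lower the bound of~\cite{BKMS} to EXPTIME and prove a matching lower bound, which uses open intervals (Theorem~\ref{thm:nonmodal}). The upper bound is a closer count of the known construction, comparable to the bounds for interval MDPs in~\cite{IMDP}.

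The closest work on the general case is by B\'erard, Haddad and Lefaucheux~\cite{BHL}. They treat MDPs with reachability secrets disclosed by finite observations, and show that maximal disclosure is undecidable while minimal disclosure is computable. Undecidability is therefore to be expected. We find its exact degree for $\omega$-regular secrets: the threshold problem is $\Pi^0_2$-complete, and the value cannot even be approximated (Theorem~\ref{thm:modal}). The upper bound is the harder part. The definition of disclosure quantifies over all schedulers and then over all infinite runs, including those of probability zero, so it gives no arithmetical bound by itself.

\paragraph{Organization of the paper.}
Section~\ref{sec:models} introduces the models and two ways of building schedulers. Section~\ref{sec:opacity} defines disclosure and states the complexity results, whose proofs are in the appendices. Section~\ref{sec:loss} proves the main theorem.

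\section{Specifications and their implementations}\label{sec:models}

Alphabets are finite, and $\Sigma^\infty=\Sigma^*\cup\Sigma^\omega$. A deterministic parity automaton (DPA) accepts a word if the least color visited infinitely often is even. For a probability measure $\mu$ on $\Sigma^\omega$, we write $\mu^n$ for the law of the first $n$ letters. The total variation distance is $\|\mu-\nu\|=\sup_E|\mu(E)-\nu(E)|$. It equals $\sup_n\|\mu^n-\nu^n\|$, and it does not increase when one Markov kernel is applied to both measures.

\subsection{Models}

We use the models of~\cite{BKMS}, which go back to~\cite{JL}.

\begin{definition}[PTS]
A probabilistic transition system $\A=(Q,q_0,\Delta,L)$ has a countable set $Q$ of states, an initial state $q_0$, a finitely supported distribution $\Delta(q)$ on $Q$ for each $q\in Q$, and a labeling $L:Q\to\Sigma$.
\end{definition}

A \emph{run} is an infinite path from $q_0$ along transitions of positive probability, and its \emph{trace} is its sequence of labels. Let $\Tr(\A)$ be the set of traces, $\mu_\A$ their law, and $\Tr_n(\A)=\supp\mu_\A^n$. By K\"onig's lemma, a word lies in $\Tr(\A)$ if and only if, for all $n$, its prefix of length $n$ lies in $\Tr_n(\A)$. Hence $\mu_\A$ determines $\Tr(\A)$.

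\begin{definition}[IDTMC]
An IDTMC $\Spec=(S,s_0,T,\lambda)$ has a finite set $S$ of states, an initial state $s_0$, an interval $T(s)(s')\subseteq[0,1]$ for all $s,s'\in S$, and a labeling $\lambda:S\to\Sigma$. Each end of an interval may be open or closed.
\end{definition}

We also write $T(s)$ for the convex set of distributions $f$ such that $f(s')\in T(s)(s')$ for all $s'$. All IDTMCs are assumed \emph{consistent}: no $T(s)$ is empty. Put $\Supp(s)=\{\supp f\mid f\in T(s)\}$. An IDTMC is \emph{non-modal} if every $\Supp(s)$ is a singleton.

A \emph{history} $h$ is a finite sequence of states beginning with $s_0$. Its last state is $\lst(h)$ and its number of states is $|h|$. A \emph{scheduler} $A$ maps each history $h$ to some $A(h)\in T(\lst(h))$. It induces a measure $\prob_A$ on $S^\omega$ and a PTS $\Spec(A)$, whose states are the histories of positive probability.

\subsection{Satisfaction and refinement}

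\begin{definition}[Satisfaction]
A PTS $\A$ implements $\Spec$, written $\A\models\Spec$, if some relation $\mathcal R\subseteq Q\times S$ contains $(q_0,s_0)$ and has the following property. For each $(q,s)\in\mathcal R$, we have $L(q)=\lambda(s)$, and some distribution $\delta_{q,s}$ on $\mathcal R$ has first marginal $\Delta(q)$ and second marginal in $T(s)$.
\end{definition}

We say that $\Spec_1$ \emph{refines} $\Spec_2$ if every implementation of $\Spec_1$ implements $\Spec_2$. All we need about simulation is that $\Spec_1$ refines $\Spec_2$ whenever $\Spec_2$ simulates $\Spec_1$~\cite{JL}.

Every $\Spec(A)$ implements $\Spec$, but some implementations are not of this form~\cite{BKMS}. Trace laws do not see the difference. This follows from a standard averaging argument (see~\cite{FKS} for MDPs, and~\cite{bart} for a related result on reachability in interval chains). Let $\D(\Spec)=\{\mu_\A\mid\A\models\Spec\}$.

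\begin{lemma}\label{lem:average}
The set $\D(\Spec)$ is convex, and each of its elements is $\mu_{\Spec(A)}$ for some scheduler $A$.
\end{lemma}

\begin{proof}
Consider a random sequence $s_0s_1\cdots$ of states and finitely valued random variables $\xi_n$. Suppose that the law of $s_{n+1}$ given $(s_0,\dots,s_n,\xi_n)$ always lies in $T(s_n)$. By convexity, so does its law given $(s_0,\dots,s_n)$. These conditional laws define a scheduler that generates the law of the sequence.

If $\A\models\Spec$, apply this to the Markov chain $(q_n,s_n)$ on $\mathcal R$ with transitions $\delta_{q,s}$, taking $\xi_n=q_n$. The first component is distributed as a run of $\A$, and both components have the same labels. This proves the second claim. For convexity, let every $\xi_n$ be the result of one initial coin toss that selects one of two schedulers. \qed
\end{proof}

\subsection{Supports and probabilities}

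Disclosure depends on which edges are used as well as on their probabilities. The next lemma separates the two choices. For $X\in\Supp(s)$, let $\overline T(s,X)$ be the polytope of distributions $f$ such that $\supp f\subseteq X$ and each $f(s')$ lies in the closure of $T(s)(s')$.

\begin{lemma}\label{lem:perturb}
For each history $h$, let $X(h)\in\Supp(\lst(h))$ and $f(h)\in\overline T(\lst(h),X(h))$. Let $\prob_f$ be the measure on $S^\omega$ generated by the distributions $f(h)$. For each $\eps\in(0,1)$, some scheduler $A$ satisfies $\|\prob_A-\prob_f\|\le\eps$ and $\supp A(h)=X(h)$ for all $h$.
\end{lemma}

\begin{proof}
Choose $g(h)\in T(\lst(h))$ with support $X(h)$, and set
\[
A(h)=(1-\eps2^{-|h|})f(h)+\eps2^{-|h|}g(h).
\]
A proper convex combination of a point of an interval and a point of its closure lies in the interval. So $A(h)\in T(\lst(h))$, and its support is $X(h)$. The two processes can be coupled so that they first differ at step $n\ge1$ with probability at most $\eps2^{-n}$. \qed
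\end{proof}

A \emph{play} is a sequence $s_0X_0s_1X_1\cdots$ with $X_j\in\Supp(s_j)$ and $s_{j+1}\in X_j$. A scheduler $A$ generates plays by taking $X_j=\supp A(s_0\cdots s_j)$. Let $\M(\Spec)$ be the finite MDP whose actions in $s$ are the pairs $(X,f)$, where $X\in\Supp(s)$ and $f$ is a vertex of $\overline T(s,X)$. The successor is drawn from $f$. This is the vertex construction used in~\cite{CSH}, with the support recorded.

\begin{corollary}\label{cor:mdp}
The probability of a Borel set of plays has the same supremum over the schedulers of $\Spec$ as over the strategies of $\M(\Spec)$.
\end{corollary}

\begin{proof}
Decomposing each $A(h)$ over the vertices of $\overline T(\lst(h),\supp A(h))$ turns a scheduler into a randomized strategy with the same law of plays. Conversely, a randomized strategy is a mixture of deterministic ones, and Lemma~\ref{lem:perturb} applies to each of these. \qed
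\end{proof}

\section{Opacity}\label{sec:opacity}

\subsection{Disclosure of systems and specifications}

A \emph{secret} is an $\omega$-regular set $\varphi\subseteq\Sigma^\omega$. An \emph{observation function} $\obs$ keeps the \emph{visible} letters, which form a set $\Sigma_{ob}\subseteq\Sigma$, and erases the other, \emph{hidden}, letters. For a closed set $K\subseteq\Sigma^\omega$, put
\[
G(K)=\Sigma^\omega\setminus\obs^{-1}(\obs(K\setminus\varphi)).
\]
If $K$ is the set of traces of a system, then $K\cap G(K)$ is the set of secret traces that no non-secret trace conceals. The set $G(K)$ is coanalytic. It is therefore measurable for the completion of any Borel probability measure, and its measure is the supremum of those of its compact subsets~\cite{kechris}.

\begin{definition}[Disclosure~\cite{BKMS}]
For a PTS $\A$ and an IDTMC $\Spec$,
\[
\Disc(\A,\obs,\varphi)=\mu_\A\big(G(\Tr(\A))\big),\qquad
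\Disc(\Spec,\obs,\varphi)=\sup_{\A\models\Spec}\Disc(\A,\obs,\varphi).
\]
\end{definition}

The first quantity depends only on $\mu_\A$. By Lemma~\ref{lem:average}, the supremum is unchanged if it is restricted to the systems $\Spec(A)$. Thus the two measures $\Disc$ and $\underline{\Disc}$ of~\cite{BKMS} are equal, and we use a single notation.

Since $G(K)$ grows when $K$ shrinks, $\Tr(\A_2)\subseteq\Tr(\A_1)$ implies
\begin{equation}\label{eq:basic}
\Disc(\A_1,\obs,\varphi)\le\Disc(\A_2,\obs,\varphi)+\|\mu_{\A_1}-\mu_{\A_2}\|.
\end{equation}

\subsection{The complexity of disclosure}

In algorithmic statements, intervals have rational ends and secrets are given by DPAs. The \emph{threshold problems} ask, for a given rational $r$, whether $\Disc(\Spec,\obs,\varphi)>r$ and whether $\Disc(\Spec,\obs,\varphi)\ge r$.

\begin{theorem}\label{thm:nonmodal}
The disclosure of a non-modal IDTMC is rational and computable in exponential time. With open intervals allowed, the threshold problems for non-modal IDTMCs are EXPTIME-complete, and it is already EXPTIME-hard to distinguish disclosure $1$ from disclosure $0$.
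\end{theorem}

The proof is in Appendix~\ref{app:nonmodal}. It also handles the best case, about which~\cite{BKMS} asks. As in~\cite{BHL}, a scheduler that protects the secret can keep every edge at negligible cost.

\begin{proposition}\label{prop:best}
For every IDTMC, modal or not, $\inf_{\A\models\Spec}\Disc(\A,\obs,\varphi)$ is computable in exponential time.
\end{proposition}

Recall that a problem is in $\Pi^0_2$ if it can be written $\forall k\,\exists m\,\psi$, where $k,m$ range over the integers and $\psi$ is decidable.

\begin{theorem}\label{thm:modal}
For arbitrary IDTMCs, the threshold problems are $\Pi^0_2$-complete. Hardness holds on instances where the disclosure is $0$ or $1$, every interval is a point or $[0,1]$, and the secret says that a given letter occurs infinitely often. In particular, no algorithm approximates the disclosure with error less than $\frac12$.
\end{theorem}

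Appendix~\ref{app:upper} proves membership and Appendix~\ref{app:lower} proves hardness.

\section{Loss of opacity between specifications}\label{sec:loss}

The trace of a system is often seen through another component, such as a logger or a noisy sensor. We model this component as a transducer. It is attached to an implementation and has no influence on it.

\begin{definition}[Monitor]
A monitor $M=(N,\iota,\kappa,o)$ from $\Sigma$ to $\Sigma'$ has a finite set $N$, maps $\iota:\Sigma\to N$ and $o:N\to\Sigma'$, and a distribution $\kappa(m,a)$ on $N$ for all $m\in N$ and $a\in\Sigma$. For a PTS $\A$, the PTS $\A\triangleright M$ has states $(q,m)$ labeled $o(m)$. It starts in $(q_0,\iota(L(q_0)))$ and moves from $(q,m)$ to $(q',m')$ with probability $\Delta(q)(q')\,\kappa(m,L(q'))(m')$.
\end{definition}

A \emph{test} $t=(M,\obs,\varphi)$ consists of a monitor, and of an observation function and a secret over its output alphabet. We set
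\[
\Disc(\Spec,t)=\sup_{\A\models\Spec}\Disc(\A\triangleright M,\obs,\varphi).
\]
The monitor that copies its input gives back $\Disc(\Spec,\obs,\varphi)$.

For IDTMCs $\Spec_1$ and $\Spec_2$ over $\Sigma$, define, with $\inf\emptyset=1$,
\begin{align*}
d(\Spec_1,\Spec_2)&=\sup_{\A_1\models\Spec_1}\ \inf_{\substack{\A_2\models\Spec_2\\ \Tr(\A_2)\subseteq\Tr(\A_1)}}\|\mu_{\A_1}-\mu_{\A_2}\|,\\
d_n(\Spec_1,\Spec_2)&=\sup_{\A_1\models\Spec_1}\ \inf_{\substack{\A_2\models\Spec_2\\ \Tr_n(\A_2)\subseteq\Tr_n(\A_1)}}\|\mu^n_{\A_1}-\mu^n_{\A_2}\|\qquad(n\ge1).
\end{align*}

\begin{theorem}\label{thm:main}
For all IDTMCs $\Spec_1$ and $\Spec_2$ over the same alphabet,
\[
\sup_t\big(\Disc(\Spec_1,t)-\Disc(\Spec_2,t)\big)=d(\Spec_1,\Spec_2)=\sup_n d_n(\Spec_1,\Spec_2),
\]
where $t$ ranges over all tests. In particular, for all $\obs$ and $\varphi$ over $\Sigma$,
\[
\Disc(\Spec_1,\obs,\varphi)\le\Disc(\Spec_2,\obs,\varphi)+d(\Spec_1,\Spec_2).
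\]
\end{theorem}

The proof has two main steps. Proposition~\ref{prop:horizon} assembles imitations for all finite horizons into one scheduler. Proposition~\ref{prop:test} turns a failure of imitation into a test. We write $e(\A_1)$ and $e_n(\A_1)$ for the inner infima in the definitions of $d$ and $d_n$.

A pointwise limit of schedulers may violate an open bound, and a careless repair may create traces that destroy the disclosure. We therefore take a limit of the supports as well.

\begin{lemma}\label{lem:limit}
Let $(A_n)$ be a sequence of schedulers of $\Spec$, with trace laws $\nu_n$. After passing to a subsequence, there is a probability measure $\nu$ on $\Sigma^\omega$ such that:
\begin{enumerate}
\item[(a)] for every $m$, $\nu_n^m\to\nu^m$ as $n\to\infty$;
\item[(b)] for every $\eps>0$, there is a scheduler $A$ such that $\|\mu_{\Spec(A)}-\nu\|\le\eps$ and, for every $m$, $\Tr_m(\Spec(A))\subseteq\Tr_m(\Spec(A_n))$ for all large $n$;
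\item[(c)] if all intervals of $\Spec$ are closed, then $\nu\in\D(\Spec)$.
\end{enumerate}
\end{lemma}

\begin{proof}
There are countably many histories. By diagonal extraction we may assume that, for each $h$, $A_n(h)$ converges to some $f(h)$ and $\supp A_n(h)$ is eventually a fixed set $X(h)$. Then $X(h)\in\Supp(\lst(h))$ and $f(h)\in\overline T(\lst(h),X(h))$. Let $\nu$ be the trace law under $\prob_f$. Item (a) holds by continuity, and (c) holds because $f$ is then a scheduler.

For (b), take $A$ from Lemma~\ref{lem:perturb}. For fixed $m$ and large $n$, the schedulers $A$ and $A_n$ have the same supports on the finitely many histories of length at most $m$. They then have the same traces of length $m$. \qed
\end{proof}

\begin{proposition}\label{prop:horizon}
For every $\A_1\models\Spec_1$, we have $e(\A_1)\le\sup_n e_n(\A_1)$.
\end{proposition}

\begin{proof}
Let $c=\sup_ne_n(\A_1)$ and $\mu=\mu_{\A_1}$. We may assume $c<1$. By Lemma~\ref{lem:average}, for each $n$ there is a scheduler $A_n$ of $\Spec_2$, with trace law $\nu_n$, such that
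\[
\Tr_n(\Spec_2(A_n))\subseteq\Tr_n(\A_1)\quad\text{and}\quad\|\mu^n-\nu_n^n\|\le c+1/n.
\]
The same inclusion and bound hold at every length $m\le n$. Apply Lemma~\ref{lem:limit}. By (a), $\|\mu^m-\nu^m\|\le c$ for all $m$, hence $\|\mu-\nu\|\le c$. The scheduler $A$ of (b) satisfies $\Tr_m(\Spec_2(A))\subseteq\Tr_m(\A_1)$ for all $m$, hence $\Tr(\Spec_2(A))\subseteq\Tr(\A_1)$. So $e(\A_1)\le c+\eps$ for every $\eps>0$. \qed
\end{proof}

\begin{proposition}\label{prop:test}
For every $\A_1\models\Spec_1$ and every $n$, some test $t$ satisfies $\Disc(\Spec_1,t)-\Disc(\Spec_2,t)\ge e_n(\A_1)$.
\end{proposition}

\begin{proof}
Let $U=\Tr_n(\A_1)$ and $p=\mu^n_{\A_1}$. The set
\[
C=\{\nu^n\mid\nu\in\D(\Spec_2),\ \supp\nu^n\subseteq U\}
\]
is convex by Lemma~\ref{lem:average}. For $g:U\to[0,1]$, write $\langle p,g\rangle=\sum_{w\in U}p(w)g(w)$. If $C\neq\emptyset$, the minimax theorem, applied to the closure of $C$ and to $[0,1]^U$, gives
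\[
e_n(\A_1)=\inf_{p'\in C}\max_g\,\langle p-p',g\rangle=\max_g\Big(\langle p,g\rangle-\sup_{p'\in C}\langle p',g\rangle\Big).
\]
Let $g$ attain this maximum. If $C=\emptyset$, let $g=1$.

Define a monitor $M$ with output alphabet $\{\mathsf x,\mathsf y,\mathsf z\}$. It stores the word $w$ formed by the first $n$ letters, and outputs $\mathsf z$ meanwhile. If $w\in U$, its next output is $\mathsf x$ with probability $g(w)$ and $\mathsf y$ otherwise. If $w\notin U$, its next output is $\mathsf z$. All later outputs are $\mathsf z$. Only $\mathsf y$ is visible, and the secret is the occurrence of $\mathsf x$. This defines the test $t$.

Let $\A$ be any PTS. The only possible secret trace of $\A\triangleright M$ is $\mathsf z^n\mathsf x\mathsf z^\omega$. The only other possible trace with the same observation is $\mathsf z^\omega$, which is present exactly when $\Tr_n(\A)\not\subseteq U$. So the disclosure of $\A\triangleright M$ is $\langle\mu^n_\A,g\rangle$ if $\Tr_n(\A)\subseteq U$, and $0$ otherwise.

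It follows that $\Disc(\Spec_1,t)\ge\langle p,g\rangle$. Likewise, $\Disc(\Spec_2,t)$ equals $\sup_{p'\in C}\langle p',g\rangle$ if $C\ne\emptyset$, and $0$ otherwise. In both cases the difference is at least $e_n(\A_1)$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Let $\ell$ be the supremum over tests. The two propositions give $d\le\sup_nd_n\le\ell$.

To see that $\ell\le d$, fix a test $t=(M,\obs,\varphi)$ and $\A_1\models\Spec_1$. Suppose that $\A_2\models\Spec_2$ and $\Tr(\A_2)\subseteq\Tr(\A_1)$. The traces of $\A_i\triangleright M$ are the possible outputs of $M$ on $\Tr(\A_i)$, so $\Tr(\A_2\triangleright M)\subseteq\Tr(\A_1\triangleright M)$. Their laws are the images of $\mu_{\A_1}$ and $\mu_{\A_2}$ under a common kernel. By~(\ref{eq:basic}),
\[
\Disc(\A_1\triangleright M,\obs,\varphi)\le\Disc(\Spec_2,t)+\|\mu_{\A_1}-\mu_{\A_2}\|.
\]
Hence the left side is at most $\Disc(\Spec_2,t)+e(\A_1)$. This also holds if there is no such $\A_2$, since then $e(\A_1)=1$. Taking the supremum over $\A_1$ concludes. \qed
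\end{proof}

\begin{corollary}\label{cor:iff}
The inequality $\Disc(\Spec_1,t)\le\Disc(\Spec_2,t)$ holds for all tests $t$ if and only if $d(\Spec_1,\Spec_2)=0$. This condition follows from $\D(\Spec_1)\subseteq\D(\Spec_2)$, hence from refinement and from simulation. If the intervals of $\Spec_2$ are closed, it is equivalent to $\D(\Spec_1)\subseteq\D(\Spec_2)$.
\end{corollary}

\begin{proof}
The first claim is part of the theorem. The second holds because trace laws determine trace sets. For the third, the proof of Proposition~\ref{prop:horizon} with $c=0$ gives $\mu=\nu$, and Lemma~\ref{lem:limit}(c) applies. \qed
\end{proof}

The theorem also shows that $d$ satisfies the triangle inequality, so bounds add up along successive changes. In the three examples of the introduction, $d$ equals $0$, $\frac1{20}$ and $1$. The first shows that $d=0$ is strictly weaker than inclusion of trace laws. The third shows that trace inclusion cannot be dropped from the definition of $d$.

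\begin{remark}
Our proof does not use Theorem~4.2 of~\cite{BKMS}, by which each scheduling of $\Spec_1$ would be simulated by a scheduling of $\Spec_2$ whenever $\Spec_2$ simulates $\Spec_1$. That statement is too strong. Let $\Spec_1$ choose uniformly between two $b$-states, one followed surely by $c^\omega$ and the other by $d^\omega$. Let $\Spec_2$ have a single $b$-state, with interval $[0,1]$ for both continuations. Equality of labels is a simulation. Yet every scheduling of $\Spec_2$ has just one $b$-state, which cannot simulate both $b$-states of $\Spec_1$.
\end{remark}

For non-modal IDTMCs, the loss can also be determined without monitors. All implementations of such an IDTMC have the same set of traces, and this set is $\omega$-regular.

\begin{theorem}\label{thm:plain}
Let $\Spec_1$ and $\Spec_2$ be non-modal, with trace sets $K_1$ and $K_2$, and put $P_i(E)=\sup_{\mu\in\D(\Spec_i)}\mu(E)$. The supremum of $\Disc(\Spec_1,\obs,\varphi)-\Disc(\Spec_2,\obs,\varphi)$ over all $\obs$ and $\varphi$ is $1$ if $K_2\not\subseteq K_1$. Otherwise it is
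\[
c=\sup_{n,\ U\subseteq\Sigma^n}\big(P_1(U\Sigma^\omega)-P_2(U\Sigma^\omega)\big).
\]
\end{theorem}

\begin{proof}
If $K_2\not\subseteq K_1$, hide every letter and take $\varphi=K_1$. The two disclosures are $1$ and $0$.

Assume $K_2\subseteq K_1$. When every letter is visible, the disclosure in $\Spec_i$ is $P_i(\varphi)$, so the supremum is at least $c$. Conversely, fix $\obs$ and $\varphi$, and let $G=G(K_1)$. The disclosure is $P_1(G)$ in $\Spec_1$ and at least $P_2(G)$ in $\Spec_2$. Take $\mu\in\D(\Spec_1)$ and a compact set $F\subseteq G$. Let $F_n$ be the set of words that share their first $n$ letters with a word of $F$. There are $\nu_n\in\D(\Spec_2)$ with $\nu_n(F_n)\ge\mu(F)-c-1/n$. The sets $F_n$ decrease to $F$, so the limit $\nu$ from Lemma~\ref{lem:limit} satisfies $\nu(F)\ge\mu(F)-c$. Item (b) of that lemma gives $P_2(G)\ge\mu(F)-c$. Taking suprema over $F$ and $\mu$ yields $P_2(G)\ge P_1(G)-c$. \qed
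\end{proof}

This value can be smaller than $d$, so the equality in Theorem~\ref{thm:main} does need monitors. Let $\Spec_2$ move from its initial state to $a$ or $a'$, and from $a$ to $b$ or $b'$, with all four intervals equal to $[\frac14,\frac34]$. The labels are distinct, and $a',b,b'$ are absorbing. Let $\Spec_1$ have the same graph, with probability $\frac58$ of moving to $a$ and probability $\frac1{10}$ of then moving to $b$. Its three traces have probabilities $\frac1{16}$, $\frac9{16}$ and $\frac38$. Each of these values, taken separately, is attained in $\Spec_2$. Every nontrivial event is a single trace or the complement of one, so $c=0$. However, $d>0$ by Corollary~\ref{cor:iff}, because $\frac1{10}\notin[\frac14,\frac34]$.

Finally, any exact criterion for monotonicity is undecidable, with or without monitors.

\begin{proposition}\label{prop:undec}
Let $\preceq$ be a relation on IDTMCs that holds whenever $d(\Spec_1,\Spec_2)=0$, and that implies $\Disc(\Spec_1,\obs,\varphi)\le\Disc(\Spec_2,\obs,\varphi)$ for all $\obs$ and $\varphi$. Then $\preceq$ is undecidable, even on non-modal IDTMCs. On the other hand, $d(\Spec_1,\Spec_2)>0$ is semi-decidable.
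\end{proposition}

\begin{proof}
We adapt the reduction of~\cite[Theorem~3.1]{FKS}. It is undecidable whether a probabilistic automaton over $\{a,b\}$ accepts every word $w$ with probability $\Pr(w)\ge\frac12$. After a common initial label, both IDTMCs emit uniformly random letters of $\{a,b,\#\}$ up to the first $\#$. Then $\Spec_1$ emits $0^\omega$ or $1^\omega$, each with probability $\frac12$. The IDTMC $\Spec_2$ runs the automaton on the word $w$ before $\#$. After rejection it emits $0^\omega$. After acceptance it may emit $0^\omega$ or $1^\omega$, each with interval $(0,1)$.

Suppose that $\Pr(w)\ge\frac12$ for all $w$. Choosing $1^\omega$ with probability $(1-\eps)/(2\Pr(w))$ imitates $\Spec_1$ within $\eps$ and adds no trace, so $d=0$. Suppose instead that $\Pr(w)<\frac12$ for some $w$. Under full observation, the secret ``$w\#1$ follows the initial label'' then has greater disclosure in $\Spec_1$ than in $\Spec_2$.

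For the last claim, $d>0$ holds if and only if some $d_n>0$. By Lemma~\ref{lem:average}, $d_n>0$ is a first-order statement about finitely many real numbers, so it is decidable. \qed
\end{proof}

\section{Conclusion}

Monotonicity of disclosure under simulation is a special case of an inequality that holds for any two IDTMCs and is exact over monitored systems. Evaluating the disclosure itself is EXPTIME-complete without modal edges and $\Pi^0_2$-complete with them.

Two questions remain. One is to find a formula for the loss between modal IDTMCs when monitors are not allowed. The other is whether EXPTIME-hardness persists for non-modal IDTMCs whose intervals are all closed.

\begin{thebibliography}{99}

\bibitem{alur} Alur, R., \v{C}ern\'y, P., Zdancewic, S.: Preserving secrecy under refinement. In: ICALP, LNCS 4052 (2006) 107--118

\bibitem{bryans} Bryans, J.W., Koutny, M., Mazar\'e, L., Ryan, P.Y.A.: Opacity generalised to transition systems. Int. J. Inf. Secur. \textbf{7}(6) (2008) 421--435

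\bibitem{BMS} B\'erard, B., Mullins, J., Sassolas, M.: Quantifying opacity. Math. Struct. Comput. Sci. \textbf{25}(2) (2015) 361--403

\bibitem{BCS} B\'erard, B., Chatterjee, K., Sznajder, N.: Probabilistic opacity for Markov decision processes. Inf. Process. Lett. \textbf{115}(1) (2015) 52--59

\bibitem{BKMS} B\'erard, B., Kouchnarenko, O., Mullins, J., Sassolas, M.: Probabilistic opacity in refinement-based modeling. arXiv:1510.04316 (2015)

\bibitem{LCMC} B\'erard, B., Kouchnarenko, O., Mullins, J., Sassolas, M.: Opacity for linear constraint Markov chains. Discrete Event Dyn. Syst. \textbf{28} (2018). Report hal-01384153

\bibitem{FKS} Fijalkow, N., Kiefer, S., Shirmohammadi, M.: Trace refinement in labelled Markov decision processes. In: FoSSaCS, LNCS 9634 (2016). Full version arXiv:1510.09102

\bibitem{IMDP} Bahmani, S., Paul, S., Schewe, S., Soudjani, S., Trivedi, A.: Automata-theoretic verification of interval Markov decision processes. arXiv:2609.21966 (2026)

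\bibitem{BHL} B\'erard, B., Haddad, S., Lefaucheux, E.: Probabilistic disclosure: maximisation vs. minimisation. In: FSTTCS 2017, LIPIcs 93, 13:1--13:14

\bibitem{JL} Jonsson, B., Larsen, K.G.: Specification and refinement of probabilistic processes. In: LICS (1991) 266--277

\bibitem{bart} Bart, A., Delahaye, B., Lime, D., Monfroy, E., Truchet, C.: Reachability in parametric interval Markov chains using constraints. arXiv:1706.00270 (2017)

\bibitem{CSH} Chatterjee, K., Sen, K., Henzinger, T.A.: Model-checking $\omega$-regular properties of interval Markov chains. In: FoSSaCS (2008) 302--317

\bibitem{kechris} Kechris, A.S.: Classical Descriptive Set Theory. Springer (1995)

\bibitem{piterman} Piterman, N.: From nondeterministic B\"uchi and Streett automata to deterministic parity automata. Log. Methods Comput. Sci. \textbf{3}(3) (2007)

\bibitem{CJH} Chatterjee, K., Jurdzi\'nski, M., Henzinger, T.A.: Quantitative stochastic parity games. In: SODA (2004) 121--130

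\bibitem{CY} Courcoubetis, C., Yannakakis, M.: The complexity of probabilistic verification. J. ACM \textbf{42}(4) (1995) 857--907

\bibitem{CKS} Chandra, A.K., Kozen, D.C., Stockmeyer, L.J.: Alternation. J. ACM \textbf{28}(1) (1981) 114--133

\bibitem{BRR} Berthon, R., Randour, M., Raskin, J.-F.: Threshold constraints with guarantees for parity objectives in Markov decision processes. In: ICALP (2017)

\bibitem{klarlund} Klarlund, N.: Progress measures, immediate determinacy, and a subset construction for tree automata. Ann. Pure Appl. Logic \textbf{69} (1994) 243--268

\bibitem{zielonka} Zielonka, W.: Infinite games on finitely coloured graphs with applications to automata on infinite trees. Theor. Comput. Sci. \textbf{200} (1998) 135--183

\bibitem{CSV11} Chadha, R., Sistla, A.P., Viswanathan, M.: Power of randomization in automata on infinite strings. Log. Methods Comput. Sci. \textbf{7}(3) (2011)

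\bibitem{CSV13} Chadha, R., Sistla, A.P., Viswanathan, M.: Probabilistic automata with isolated cut-points. In: MFCS (2013)

\bibitem{survey} Fijalkow, N.: What is known about the value 1 problem for probabilistic automata? arXiv:1410.3770 (2014)

\bibitem{BGB} Baier, C., Gr\"o{\ss}er, M., Bertrand, N.: Probabilistic $\omega$-automata. J. ACM \textbf{59}(1) (2012)

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:nonmodal} and Proposition~\ref{prop:best}}\label{app:nonmodal}

We use two known results. A B\"uchi automaton can be turned, in exponential time, into a DPA with linearly many colors~\cite{piterman}. In a finite MDP with rational probabilities, the optimal probability of a parity condition is rational, attained, and computable in polynomial time~\cite{CJH}.

\subsection{Upper bounds}

By convexity, the union $X_s$ of the sets in $\Supp(s)$ belongs to $\Supp(s)$. Let $K$ be the set of traces of the graph in which the successors of $s$ are the states of $X_s$.

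If $\Spec$ is non-modal, every implementation has trace set $K$. The disclosure is then $\sup_{\mu\in\D(\Spec)}\mu(G(K))$.

For an arbitrary $\Spec$, every implementation $\A$ has $\Tr(\A)\subseteq K$, so its disclosure is at least $\mu_\A(G(K))$. Lemmas~\ref{lem:average} and~\ref{lem:perturb}, with $X(h)=X_{\lst(h)}$, give implementations with trace set $K$ whose laws are arbitrarily close to $\mu_\A$. So the infimum of the disclosure is $\inf_{\mu\in\D(\Spec)}\mu(G(K))$.

It remains to compute these two extrema. The language $K\setminus\varphi$ has a B\"uchi automaton $\mathcal B$ of polynomial size. So does the complement of $G(K)$, as follows. The automaton skips the hidden letters of its input. On a visible letter $a$, it follows a path of $\mathcal B$ labeled by hidden letters and then $a$. This move is accepting if the path meets an accepting state. From any state where $\mathcal B$ accepts an infinite hidden word, it may also move to an accepting sink that reads only hidden letters.

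Determinization gives a DPA of exponential size for $G(K)$. A vertex of $\overline T(s,X)$ has at most one coordinate that is not an end of its interval. Hence $\M(\Spec)$ has at most $|S|4^{|S|}$ actions per state, each of polynomial bit size, and it can be built in exponential time. The size of its product with the DPA is a product of two single exponentials. By Corollary~\ref{cor:mdp}, solving this product for the parity condition and for its complement yields both extrema.

\subsection{Lower bound}

As in the lower bounds of~\cite{CY}, the scheduler and chance play the two roles of an alternating machine. Fix an alternating polynomial-space machine for an EXPTIME-complete language~\cite{CKS}. We assume that all its computations halt, and that each non-halting configuration has two successors, numbered $0$ and $1$. On a given input, configurations are words in $\Lambda^p$, where $p$ is polynomial, $|\Lambda|\ge2$ and $0,1\notin\Lambda$.

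The visible letters are those of $\Lambda\cup\{0,1\}$. An infinite visible word is \emph{correct} if it has the form $c_0e_0r_0\,c_1e_1r_1\cdots$, with $c_i\in\Lambda^p$ and $e_i,r_i\in\{0,1\}$, and:
\begin{itemize}
\item $c_0$ is the initial configuration, and no $c_i$ is rejecting;
\item $c_{i+1}$ is successor $e_i$ of $c_i$ if $c_i$ is existential, successor $r_i$ if $c_i$ is universal, and $c_0$ if $c_i$ is accepting.
\end{itemize}
There is a complete nondeterministic finite automaton $\mathcal N$ of polynomial size that accepts some prefix of an infinite word exactly when the word is incorrect. It guesses the first wrong position. To check it, it counts modulo $p+2$ and remembers a window of the previous configuration, its control state, and the two bits.

The IDTMC starts in a hidden state with two edges of interval $(0,1)$. They lead to the hidden entry states of two components.
\begin{itemize}
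\item The \emph{generator} cycles through $p+2$ layers. Each of the first $p$ layers has one state per letter of $\Lambda$, and each of the last two has one state per bit. Edges into the last layer have probability $\frac12$. Edges into the other layers have interval $(0,1)$.
\item The \emph{checker} emits uniformly random visible letters and follows them with uniformly random transitions of $\mathcal N$. When $\mathcal N$ accepts, it emits a hidden letter $\mathsf{err}$, and then uniformly random visible letters forever.
\end{itemize}
This IDTMC is non-modal. The secret is that $\mathsf{err}$ never occurs. All observations are infinite, and those of non-secret traces are exactly the incorrect words. So the disclosure under a scheduler is the probability of a correct observation. The checker produces one with probability $0$.

If the machine accepts, the scheduler enters the generator and follows a winning existential strategy, deviating at step $n$ with probability at most $\eps2^{-n}$. As $\eps$ is arbitrary, the disclosure is $1$.

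If the machine rejects, let $N$ bound the length of its computations. Each time a computation starts, the bits $r_i$ agree with a winning universal strategy with conditional probability at least $2^{-N}$, and the word is then incorrect. A correct word contains infinitely many computations, so the disclosure is $0$. \qed

\section{Proof of Theorem~\ref{thm:modal}: membership}\label{app:upper}

We replace $\Spec$ by its product with the DPA of the secret, and add a fresh hidden initial state. States now carry colors. Call an infinite sequence of states \emph{even} if the least color occurring infinitely often is even. The secret runs are the even ones. A state is visible or hidden according to its label, and $\obs$ applies to sequences of states through their labels.

We first replace the disclosing event, which depends on the whole scheduler, by a fixed $\omega$-regular property of annotated plays. We then describe its optimal probability through finite objects.

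\subsection{Certified plays}

The idea is to follow a scheduler on a compact set of runs, and to switch to a surely safe strategy on leaving that set. Similar switches are used to combine sure and probabilistic objectives in~\cite{BRR}. Here the safe strategy will need only the observation and the current state.

A \emph{hint} is a pair $(Y,\tau)$, where $Y\subseteq S$ and $\tau(s)\in\Supp(s)$ for each state $s$. Let $\Gamma$ be the finite set of hints. An \emph{annotation} is a map $\alpha:\Sigma_{ob}^*\to\Gamma$, written $\alpha(u)=(Y_u,\tau_u)$. An \emph{escape from $u$} is an infinite sequence $t_0t_1\cdots$ of states such that
\[
t_0\in Y_u\quad\text{and}\quad t_{i+1}\in\tau_{u\obs(t_0\cdots t_i)}(t_i)\ \text{ for all }i.
\]
Its \emph{outcome} is $u\,\obs(t_0t_1\cdots)$. Let $\Cert_\alpha$ be the set of plays $s_0X_0s_1X_1\cdots$ such that:
\begin{enumerate}
\item[(C1)] $s_0s_1\cdots$ is even;
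\item[(C2)] $X_j\subseteq Y_{\obs(s_0\cdots s_j)}$ for all $j$;
\item[(C3)] every escape, from any $u$, with outcome $\obs(s_0s_1\cdots)$ is even.
\end{enumerate}
The \emph{code} of a play under $\alpha$ is the word whose $j$th letter is $(s_j,X_j,\alpha(\obs(s_0\cdots s_j)))$.

\begin{lemma}\label{lem:dpa}
One can compute a DPA, independent of $\alpha$, that accepts the code of a play under $\alpha$ if and only if the play is in $\Cert_\alpha$. In particular, $\Cert_\alpha$ is Borel.
\end{lemma}

\begin{proof}
Conditions (C1) and (C2) are read directly from the code. By the effective closure properties of $\omega$-regular languages, it suffices to recognize the failure of (C3) nondeterministically.

Let $x$ be the observation of the play. The automaton guesses a prefix $u$ of $x$. It then guesses an escape from $u$ in pieces, one for each remaining letter of $x$. A piece consists of finitely many hidden states followed by a state carrying that letter. It is constrained only by this letter, by the hint in force before the letter, and by the last state of the preceding piece, if any. The automaton needs only the last state and the least color of each piece. The possible pairs are found by a search in a finite graph.

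There are two ways to accept. Either there are infinitely many pieces, and the least color reported infinitely often is odd. Or, at some point, no visible state remains in the input, and the current hint allows the escape to continue (or begin) with an infinite sequence of hidden states that is not even. The existence of such a sequence is again a property of a finite graph. \qed
\end{proof}

\begin{lemma}\label{lem:cert}
$\Disc(\Spec,\obs,\varphi)=\sup_\alpha\sup_A\prob_A(\Cert_\alpha)$.
\end{lemma}

\begin{proof}
\emph{From certified plays to disclosure.} Fix $A$ and $\alpha$. Let $F$ be a nonempty compact set of runs of $\Spec(A)$ whose plays are in $\Cert_\alpha$. By inner regularity, it suffices to find a scheduler with disclosure at least $\prob_A(F)$.

Let $A'(h)=A(h)$ if $h$ is a prefix of a run in $F$. Otherwise, let $A'(h)$ be any element of $T(\lst(h))$ with support $\tau_{\obs(h)}(\lst(h))$. Prefixes of runs in $F$ keep their probabilities and $F$ is closed, so $\prob_{A'}(F)=\prob_A(F)$.

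Let $\rho\in F$, and let $\rho'$ be a run of $\Spec(A')$ with the same observation. If $\rho'\in F$, it is even by (C1). Otherwise, since $F$ is closed, $\rho'=h\,t_0t_1\cdots$, where $h$ is its longest prefix that is also a prefix of some run in $F$. Condition (C2) for that run gives $t_0\in Y_{\obs(h)}$. By the definition of $A'$, the sequence $t_0t_1\cdots$ is then an escape from $\obs(h)$ with outcome $\obs(\rho)$. Condition (C3) for $\rho$ shows that it is even, and so is $\rho'$. Thus every run in $F$ discloses the secret in $\Spec(A')$.

\smallskip
\emph{From disclosure to certified plays.} Fix $A$ and $\eps>0$. Let $H$ be the coanalytic set of those $x\in\Sigma_{ob}^\infty$ for which all runs of $\Spec(A)$ with observation $x$ are even. The disclosure of $\Spec(A)$ is the probability that the observation lies in $H$. Choose a finite set $E\subseteq H\cap\Sigma_{ob}^*$ and a compact set $C\subseteq H\cap\Sigma_{ob}^\omega$ that together carry this probability up to $\eps$.

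Consider the following game on $\Sigma_{ob}^*\times S$. In position $(u,s)$, Eve chooses $X\in\Supp(s)$, Adam chooses $s'\in X$, and the game moves to $(u\obs(s'),s')$. Eve wins if the sequence of states is even, or if the limit of the first components lies outside $E\cup C$.

Since $E$ is finite and $C$ is closed, the limit lies outside $E\cup C$ if and only if one of the following holds:
\begin{itemize}
\item from some point on, $s$ is hidden and $u\notin E$;
\item from some point on, $u\notin E$ and $u$ is not a prefix of a word in $C$.
\end{itemize}
Eve's objective is thus the union of a parity condition and two co-B\"uchi conditions, which is a Rabin condition. In a Rabin game, even on an infinite graph, the Rabin player has one positional strategy that wins from all her winning positions~\cite{klarlund,zielonka}. Write this strategy as $(u,s)\mapsto\tau_u(s)$, extended arbitrarily to the other positions.

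For every history $h$ of positive probability, $(\obs(h),\lst(h))$ is winning. Indeed, Eve can play the supports chosen by $A$ after $h$, and $E\cup C\subseteq H$. Let $Y_u$ be the union of the sets $\supp A(h)$ over such histories with $\obs(h)=u$. This defines an annotation $\alpha$.

Every play of $A$ satisfies (C2). An escape $t_0t_1\cdots$ from $u$ starts in the winning position $(u\obs(t_0),t_0)$ and follows Eve's strategy. It is therefore even whenever its outcome is in $E\cup C$. So every play of $A$ with observation in $E\cup C$ satisfies (C3), and it satisfies (C1) by the definition of $H$. Hence $\prob_A(\Cert_\alpha)\ge\Disc(\Spec(A),\obs,\varphi)-\eps$. \qed
\end{proof}

\subsection{Annotated decision processes}

An \emph{annotated MDP} is a finite MDP whose rational transition probabilities depend on a hint as well as on the state and the action. It has a set $Z$ of labeled states, an initial state $z_0$ and a target $B\subseteq Z$. Under an annotation $\alpha$, each step uses the hint $\alpha(u)$, where $u$ is the observation of the path so far, omitting its first state. Strategies see the whole path. A path is \emph{winning} if it visits $B$ infinitely often. Let $v_\alpha(z)$ be the supremum over strategies of the probability of winning from $z$, and let $\Val=\sup_\alpha v_\alpha(z_0)$.

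\begin{lemma}\label{lem:annot}
One can compute an annotated MDP with $\Val=\Disc(\Spec,\obs,\varphi)$.
\end{lemma}

\begin{proof}
States are triples $(s,q,i)$, labeled like $s$. Here $q$ is a state of the DPA of Lemma~\ref{lem:dpa}, and $i$ is an even color, $\mathsf{wait}$ or $\mathsf{fail}$. Initially $i=\mathsf{wait}$. An action consists of an action $(X,f)$ of $\M(\Spec)$ and, if $i=\mathsf{wait}$, an optional declaration of an even color as the new value of $i$. Under hint $\gamma$, the successor of $s$ is drawn from $f$, and the DPA reads $(s,X,\gamma)$. If a color has been declared and the DPA enters a smaller color, then $i$ becomes $\mathsf{fail}$ for good. The target consists of the states in which $i$ is the color of $q$.

Fix $\alpha$. A winning path projects to a play in $\Cert_\alpha$. Deterministic strategies suffice for $v_\alpha$, and they project to strategies of $\M(\Spec)$. Corollary~\ref{cor:mdp} thus gives $v_\alpha(z_0)\le\sup_A\prob_A(\Cert_\alpha)$.

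Conversely, take a strategy of $\M(\Spec)$ and $\eps>0$. There are times $N_0<N$ such that, with probability at least $1-\eps$, the least color seen infinitely often occurs between $N_0$ and $N$, and no smaller color occurs from $N_0$ on. At time $N$, declare the least color seen in that window, if it is even. This wins with at least the probability of $\Cert_\alpha$ minus $\eps$. So $v_\alpha(z_0)=\sup_A\prob_A(\Cert_\alpha)$, and Lemma~\ref{lem:cert} concludes. \qed
\end{proof}

The last step extends to annotated MDPs the method by which Chadha, Sistla and Viswanathan~\cite{CSV11} characterize nonempty probabilistic B\"uchi automata.

A state $z$ is \emph{$\gamma$-final} if, with the hint frozen at $\gamma$, some strategy from $z$ almost surely wins without entering a visible state. This is a decidable property of a finite MDP. If it fails, the optimal probability of that event is less than $1$.

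Let $\F$ be a family of subsets of $Z$. A \emph{block over $\F$} consists of integers $n,m\ge1$, maps $\alpha:\Sigma_{ob}^{<n}\to\Gamma$ and $\beta:\Sigma_{ob}^n\to\F$, and a deterministic strategy for $m$ steps from each state. It is executed for at most $m$ steps. It stops as soon as the current observation $u$ and state $z$ satisfy one of the following:
\begin{enumerate}
\item[(i)] $|u|<n$ and $z$ is $\alpha(u)$-final;
\item[(ii)] $|u|=n$.
\end{enumerate}
The execution \emph{succeeds} if it stops by (i), or by (ii) with $z\in\beta(u)$. It \emph{progresses} if it succeeds and, in case (ii), has entered $B$. Blocks are finite objects, and the probabilities of success and progress are computable rationals.

Call $\F$ \emph{stable} if, for all $R\in\F$ and $k\ge1$, some block over $\F$ progresses with probability at least $1-2^{-k}$ from every state of $R$.

\begin{lemma}\label{lem:blocks}
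$\Val>r$ if and only if there are a stable family $\F$ and a block over $\F$ that succeeds from $z_0$ with probability greater than $r$.
\end{lemma}

\begin{proof}
Suppose that $\F$ is stable and that a block succeeds from $z_0$ with probability $p>r$. Choose $k_0$ with $p-\sum_{k\ge k_0}2^{-k}>r$. Fix blocks $b(R,k)$ that witness stability. Execute the given block first. If it stops by (ii) with observation $u$, continue with $b(\beta(u),k_0)$, and so on, increasing $k$ by one at each block. The current block, and the part of the observation read within it, depend only on the observation. Hence the hints of the blocks assemble into one annotation.

If a block stops by (i), switch to the almost surely winning strategy. The observation then stays fixed, so the hint is indeed frozen. Given that all earlier blocks succeeded, the block with index $k$ fails to progress with probability at most $2^{-k}$. So with probability greater than $r$, either a switch occurs or $B$ is entered in infinitely many blocks. Thus $\Val>r$.

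For the converse, let $\F$ consist of the sets $R\subseteq Z$ with $\sup_\alpha\min_{z\in R}v_\alpha(z)=1$, including $\emptyset$. Since $Z$ is finite, there is $\delta>0$ such that this supremum is less than $1-\delta$ for every $R\notin\F$. It suffices to prove the following claim, which gives both the stability of $\F$ and the initial block.

\smallskip\noindent
\emph{Claim.} For every $\alpha$ and $\eps>0$, some block over $\F$ progresses from every state $z$ with probability at least $v_\alpha(z)-\eps$.
\smallskip

Let $\alpha_u$ be the annotation $u'\mapsto\alpha(uu')$, and put
\[
\beta(u)=\{z\mid v_{\alpha_u}(z)\ge1-\delta\}.
\]
By the choice of $\delta$, $\beta(u)\in\F$. From each state, fix a strategy that is $\eps/2$-optimal under $\alpha$. We use L\'evy's zero--one law: on almost every path of an event, the conditional probability of that event tends to $1$.

Consider first the winning paths with infinite observation. After a prefix with observation $u$ and last state $z$, the conditional probability of winning is at most $v_{\alpha_u}(z)$. So, on almost every such path, the current state lies in $\beta(u)$ from some point on.

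Consider next, for each finite word $u$, the event of winning with total observation $u$. Once $u$ has been observed, its conditional probability is at most the optimal probability of winning without entering a visible state, under the frozen hint $\alpha(u)$. These optimal probabilities take finitely many values. So almost every path of this event reaches an $\alpha(u)$-final state while its observation is $u$.

Hence almost every winning path progresses for all large $n$, if there is no bound on the number of steps. By Fatou's lemma and the finiteness of $Z$, we can choose $n$, and then $m$, so that the probability of progress is at least $v_\alpha(z)-\eps$ from every $z$. With $n,m,\alpha,\beta$ fixed, maximizing this probability is a finite-horizon problem, for which a deterministic strategy is optimal. This proves the claim. \qed
\end{proof}

For a fixed family $\F$, the condition in Lemma~\ref{lem:blocks} is $\Pi^0_2$. There are finitely many families, which can be listed, and $\Pi^0_2$ is closed under such finite disjunctions. By Lemma~\ref{lem:annot}, the problem $\Disc(\Spec,\obs,\varphi)>r$ is in $\Pi^0_2$. So is $\Disc(\Spec,\obs,\varphi)\ge r$, which says that the disclosure exceeds $r-1/k$ for all $k$. \qed

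\section{Proof of Theorem~\ref{thm:modal}: hardness}\label{app:lower}

Let $\mathcal P$ be a probabilistic finite automaton with rational probabilities over a nonempty alphabet $\Lambda$, and let $\Pr(w)$ be its probability of accepting $w$. Deciding whether $\sup_w\Pr(w)<1$ is $\Sigma^0_2$-complete~\cite{CSV11,CSV13} (see also~\cite{survey}). Equivalently, deciding whether $\sup_w\Pr(w)=1$ is $\Pi^0_2$-complete. We build an IDTMC whose disclosure is $1$ if this supremum is $1$, and $0$ otherwise.

As in~\cite{BGB}, the automaton is run on an infinite sequence of words. The difficulty is that the scheduler sees the state of $\mathcal P$ and could adapt its letters to it. An additional component, the auditor, makes this useless.

The visible letters are those of $\Lambda\cup\{\#,\$,\bot\}$. The secret is that a hidden letter $\mathsf{ok}$ occurs infinitely often. Auxiliary states carry another hidden letter. A choice of the scheduler is realized by edges of interval $[0,1]$ to distinct auxiliary states, and all other intervals are points. There are four modes.
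\begin{itemize}
\item \emph{Start}, the initial state. A fair coin leads to the auditor, or to the player with $\mathcal P$ in its initial state.
\item \emph{Player}. The scheduler chooses $a\in\Lambda\cup\{\#\}$. A letter of $\Lambda$ is emitted and fed to $\mathcal P$. If $a=\#$ and $\mathcal P$ is in an accepting state, then $\#\,\mathsf{ok}$ is emitted and $\mathcal P$ is reset. If $a=\#$ and $\mathcal P$ is not in an accepting state, then $\bot^\omega$ is emitted.
\item \emph{Auditor}. The scheduler chooses $a\in\Lambda\cup\{\#\}$, and then a fair coin is tossed. On heads, $a$ is emitted, followed by $\mathsf{ok}$ if $a=\#$, and the mode is unchanged. On tails, a uniformly random letter of $(\Lambda\cup\{\#\})\setminus\{a\}$ is emitted, and the mode becomes jammer.
\item \emph{Jammer}. Uniformly random letters of $\Lambda\cup\{\#,\$\}$ are emitted. After $\$$, the run returns to Start.
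\end{itemize}
Under any scheduler, each auditor phase and each jammer phase ends almost surely. So almost every run eventually enters the player mode, and it never returns to Start afterwards.

\paragraph{Case $\sup_w\Pr(w)=1$.}
Given $\eps>0$, choose words $w_i$ with $\prod_i\Pr(w_i)\ge1-\eps$, and let $x=w_1\#w_2\#\cdots$. After each visit to Start, the scheduler chooses the successive letters of $x$ from its beginning, both as player and as auditor. With probability at least $1-\eps$, the observation is $vx$, where the finite word $v$ is empty or ends with $\$$.

Consider any run with such an observation. After $v$, it is at Start. It cannot become a jammer afterwards, because the letter emitted at that moment would differ from the corresponding letter of $x$. So it emits $\mathsf{ok}$ after each $\#$ of $x$, and it is secret. This scheduler therefore has disclosure at least $1-\eps$.

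\paragraph{Case $\sup_w\Pr(w)<1$.}
Fix a scheduler, and a history $h$ of positive probability that ends at Start. Extend $h$ by entering the auditor mode, always tossing heads, and always taking some letter that the scheduler chooses with positive probability. Let $x_h\in(\Lambda\cup\{\#\})^\omega$ be the word observed after $h$.

For every other word $y\in(\Lambda\cup\{\#\})^\omega$, some non-secret run has observation $\obs(h)y$. This run follows the one just described up to the first difference between $x_h$ and $y$. There it tosses tails, and it emits the rest of $y$ as a jammer.

Now consider a disclosing run that enters the player mode right after $h$. It is secret, so it emits infinitely many $\#$ and no $\bot$. By the previous paragraph, its observation after $h$ is $x_h$, which must then have the form $w_1\#w_2\#\cdots$. The probability that the player emits $w_1\#\cdots w_k\#$ is at most $\prod_{i\le k}\Pr(w_i)$, since the choices of the scheduler only multiply the probability of each path of $\mathcal P$ by factors at most $1$. This product tends to $0$.

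So the disclosing runs that enter the player mode right after $h$ form a null set. There are countably many histories $h$, hence the disclosure is $0$. \qed

\end{document}
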